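# A Tight 4/3-Approximation for Pricing with a Large Fleet of Selfish Drivers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the transportation network model of Bhawalkar, Kollias, and Purohit, in which a platform prices trips and wage-maximizing drivers then choose their routes. We ask how well the platform can optimize its prices against the drivers' equilibrium. For a large (nonatomic) fleet, with static or dynamic demands, the answer is exactly $4/3$. Pricing each trip optimally for the supply it receives gives a $(4/3+\epsilon)$-approximation for all networks and demand curves, and every ratio below $4/3$ is NP-hard. Hardness needs only three paid trips per route, whereas with two the same pricing rule is optimal. The threshold is also $4/3$ for any finite number of drivers who face dynamic demands and play a symmetric mixed equilibrium. When all nonzero demands are large relative to the number of times a driver can repeat a trip, our bounds extend, with small error, to all coarse correlated equilibria. Finally, for arbitrary dynamic demands, we compute prices and a pure equilibrium within a factor $17/10$ of the best equilibrium under any prices.

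**Keywords and phrases** Pricing, selfish drivers, Braess's paradox, hardness of approximation

## 1 Introduction

A fare on a ride-sharing platform determines how many riders want a trip. When drivers keep a fixed share of the fare, it also determines how many drivers come to serve them. A platform may therefore want to misprice a trip, or stop selling it, in order to move drivers elsewhere.

Bhawalkar, Kollias, and Purohit [4] introduced a model in which each trip in a network has a demand curve and a fleet has a time budget for serving the trips. To handle selfish drivers, they compute prices as if the fleet were obedient and then pay a factor 2 for the price of anarchy. These prices make no attempt to steer the drivers, and they are compared with a benchmark that no prices may be able to reach. This leads to our question:

*How much can a platform gain by using prices to steer selfish drivers, and how much of that gain can it find efficiently?*

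Our baseline is *local pricing*. Each trip gets the price that maximizes its own revenue given the supply it receives, and that supply is in turn an equilibrium for these prices. For a large fleet, we show that steering can improve on local pricing by a factor $4/3$ and never by more. We also show that it is NP-hard to guarantee any constant fraction of this gain.

### 1.1 Our Contributions

In Section 2 we describe two equilibrium models. The *large fleet model* has a continuum of drivers and static or dynamic demands. The *symmetric model* has $k$ drivers, dynamic demands, and symmetric mixed equilibria. In both, prices determine the equilibrium revenue uniquely.

In Section 3 we prove, for both models, that local pricing is optimal when each route contains at most two paid trips. In Section 4 we obtain a $(4/3+\epsilon)$-approximation for both models, with arbitrary routes and demand curves. The same prices are within a factor $2+\epsilon$ of the optimum for an obedient fleet.

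In Section 5 we prove that beating $4/3$ is NP-hard in the large fleet model. This holds even if each route contains at most three paid trips and all riders on a trip have the same value.

In Section 6 we return to the finite game of [4] and transfer the lower bound to it, in particular to the symmetric model. We also transfer the upper bounds to all coarse correlated equilibria of *thick* instances, in which every nonzero demand is much larger than the supply of a single driver. On such instances the factor 24 proved in [4] for selfish drivers drops to nearly 2. In Section 7 we give a $17/10$-approximation for choosing prices together with a pure equilibrium, under arbitrary dynamic demands. In Section 8 we extend the large fleet algorithm to drivers with different shifts.

Two cases are not settled. For pure equilibria of dynamic instances that are not thick, our bounds are $4/3$ and $17/10$. For finite fleets with static demands that are not thick, we give no new algorithm.

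### 1.2 Related Work

For obedient fleets, the work in [4] gives a 12-approximation with static demands and an $O(\log n)$-approximation with dynamic demands. Its price of anarchy bound follows from Vetta [20]. Zhao et al. [21] show that a closely related dynamic dispatch problem is NP-hard in general and is a min-cost flow problem when revenue is concave. Our hard instances have concave revenue, so their difficulty comes from the drivers' incentives.

The work closest to our question is by Jalota and Tsao [14]. They optimize fares against the equilibrium of a continuum of drivers, each of whom serves one of several independent transit lines. They give polynomial time algorithms for that setting and show that fares cannot improve the worst-case factor 2 against the centralized optimum. In our setting, routes overlap. Prices are also optimized against strategic drivers in the spatial models of [3, 5], and the mechanisms in [7, 15] align incentives with social welfare. We know of no earlier approximation threshold for equilibrium revenue in networks.

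Our results parallel Roughgarden's [18] on Braess's paradox [6] in selfish routing. With affine latencies, deleting no edges is a $4/3$-approximation to the best subnetwork, and doing better is NP-hard. Taxes are treated in [8]. There, $4/3$ is the price of anarchy [19]. Here the price of anarchy is 2, and to get below it we must use the equilibrium conditions of both the algorithm's solution and the optimal one. Our inequality for a single trip is modeled on the rectangle argument of Correa, Schulz, and Stier-Moses [9]. Immunity to Braess's paradox, the subject of our Section 3, is known for matroid strategy spaces [13].

The lower bound in [18] uses the two directed disjoint paths problem. That problem is tractable in acyclic graphs [12], which include our time-expanded networks. Moreover, a price cannot delete a road, since drivers may still cross it empty. We reduce from Label Cover instead, using a set system in the style of Feige [11].

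## 2 Model and Preliminaries

We follow [4]. There are locations with symmetric positive integer travel times, a horizon $T$, and $k$ drivers. As in [4], running times may be polynomial in $k$ and $T$.

With *static demands*, a trip is an ordered pair of locations and a route is a walk of length at most $T$. With *dynamic demands*, a trip also has an integer departure time, and a route is a walk scheduled within $[0,T]$, with waiting allowed. We identify a route $P$ with the vector whose entry $P_e$ counts its crossings of trip $e$. Thus $P_e\le M$, where $M=T$ for static demands and $M=1$ for dynamic demands.

Each trip $e$ has a list of riders with positive integer values, and $d_e(p)$ is the number with value at least $p$. A trip is *paid* if it has riders. The platform posts a price $q_e\ge 0$ for each trip. To *close* a trip is to price it above all its riders' values. If $e$ has price $p$ and is crossed $x$ times, its revenue $p\min\{x,d_e(p)\}$ is shared equally among the crossings. We normalize the drivers' share to 1, so each crossing earns
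$$w_e(p,x)=p\min\{1,d_e(p)/x\},$$
extended to $x=0$ by continuity. We call the resulting game among $k$ drivers the *finite game*. The *centralized optimum* is the largest revenue obtainable by choosing both the prices and the $k$ routes.

A *supply* is a point of the polytope
$$\mathcal X=k\cdot\operatorname{conv}\{P: P\text{ is a route}\}.$$
Routes are paths in the acyclic time-expanded network, whose nodes are pairs of a location and a time. Hence $\mathcal X$ is a linear image of a flow polytope of polynomial size.

**The large fleet model.** A continuum of drivers of total mass $k$ is spread over the routes, inducing a supply $x$. Route $P$ earns $\sum_e P_ew_e(q_e,x_e)$.

**The symmetric model.** In the finite game with dynamic demands, each driver independently draws a route from a common distribution. If the expected supply is $x$, each driver crosses $e$ with probability $x_e/k$. A driver who takes route $P$ then expects to earn $\sum_eP_e\bar w_e(q_e,x_e)$, where
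$$\bar w_e(p,x)=\mathbb E[w_e(p,1+B)],\qquad B\sim\operatorname{Bin}(k-1,x/k).$$
The expected revenue of the trip is $x\bar w_e(p,x)=\mathbb E[p\min\{S,d_e(p)\}]$, where $S\sim\operatorname{Bin}(k,x/k)$.

Call a continuous function $f\ge0$ a *wage curve* if $f(x)$ is non-increasing and $xf(x)$ is non-decreasing. Both $w_e(p,\cdot)$ and $\bar w_e(p,\cdot)$ are wage curves. Through Section 4 we treat the two models together and write $w_e$ for either function.

▶ **Definition 1.** *Let $f=(f_e)$ be wage curves, and write $f(x)=(f_e(x_e))_e$. A possibly random supply $X$ is $\eta$-stable for $f$ if*
$$\mathbb E[z\cdot f(X)]\le(1+\eta)\,\mathbb E[X\cdot f(X)]\qquad\text{for every }z\in\mathcal X.$$

In an *equilibrium* for prices $q$, every route in use earns the maximum wage. Equivalently, the supply is 0-stable for the curves $w_e(q_e,\cdot)$. For any wage curves, a 0-stable supply exists: take a maximizer over $\mathcal X$ of the concave potential $\sum_e\int_0^{x_e}f_e$, as in [2]. The next lemma shows that stable supplies have nearly equal revenue.

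▶ **Lemma 2.** *If $X$ and $Y$ are $\eta$-stable for the same wage curves $f$, with $0\le\eta\le1$, then*
$$\mathbb E[Y\cdot f(Y)]\ge(1-3\sqrt\eta)\,\mathbb E[X\cdot f(X)].$$

**Proof.** We first show that for every trip $e$, all scalars $x,y$, and every $\theta>0$,
$$x\big(f_e(x)-f_e(y)\big)\le\theta xf_e(x)+\frac{(y-x)\big(f_e(x)-f_e(y)\big)}{4\theta}.\tag{1}$$
The right side is nonnegative, so we may assume $f_e(y)<f_e(x)$. Then $y>x$, and $f_e(y)=(1-h)f_e(x)$ for some $h\in(0,1]$. From $xf_e(x)\le yf_e(y)$ we get $y-x\ge hy\ge hx$. The right side is therefore at least $xf_e(x)(\theta+h^2/(4\theta))\ge hxf_e(x)$, which is the left side.

Take $X$ and $Y$ independent, and let $R_X=\mathbb E[X\cdot f(X)]$ and $R_Y=\mathbb E[Y\cdot f(Y)]$. We may assume $R_Y\le R_X$. Stability gives $\mathbb E[X\cdot f(Y)]\le(1+\eta)R_Y$ and $\mathbb E[Y\cdot f(X)]\le(1+\eta)R_X$. Summing (1) over trips and taking expectations,
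$$R_X-(1+\eta)R_Y\le\theta R_X+\frac{\eta(R_X+R_Y)}{4\theta}.$$
Hence $R_Y\ge(1-\eta-\theta-\eta/(2\theta))R_X$. Set $\theta=\sqrt\eta$, or let $\theta\to0$ if $\eta=0$. ◀

In particular, all equilibria for prices $q$ have the same revenue, which we denote by $\operatorname{Rev}(q)$. Our objective is
$$\operatorname{Opt}=\sup_q\operatorname{Rev}(q).$$

Finally, define the *local wage* of a trip as
$$\pi_e(x)=\max_p w_e(p,x).$$
A price attaining this maximum is *local for $x$*. On a paid trip some rider's value is always such a price, so $\pi_e$ is a maximum of finitely many wage curves and is itself a wage curve. A *locally priced equilibrium* is a supply that is 0-stable for $\pi$. It is an equilibrium for its own local prices.

## 3 Two Paid Trips Per Driver

We begin with a case in which steering is useless.

▶ **Theorem 3.** *Suppose that every route makes at most two crossings of paid trips. In both the large fleet model and the symmetric model, every locally priced equilibrium has revenue $\operatorname{Opt}$.*

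**Proof.** Let $x$ be a locally priced equilibrium in which each driver earns $W$. Suppose that each driver earns $W+\Delta$, with $\Delta>0$, in an equilibrium $y$ for some prices $q$. Let $\delta_e=w_e(q_e,y_e)-\pi_e(x_e)$, which is zero on unpaid trips. Set $g_e$ to $0$, $1/2$, or $1$ according to whether $\delta_e$ is below, equal to, or above $\Delta/2$.

A route $P$ used by $y$ earns $W+\Delta$ under $y$ and at most $W$ under $x$, so $P\cdot\delta\ge\Delta$. Padding with zeros if needed, $P\cdot\delta$ is a sum of two terms. Either one term exceeds $\Delta/2$ or both equal it, so $P\cdot g\ge1$. In the same way, a route used by $x$ has $P\cdot\delta\le\Delta$ and hence $P\cdot g\le1$. Therefore
$$g\cdot y\ge k\ge g\cdot x.$$
In particular $g\ne0$. But $g_e>0$ implies $\pi_e(y_e)\ge w_e(q_e,y_e)>\pi_e(x_e)$, and so $y_e<x_e$. This gives $g\cdot y<g\cdot x$, a contradiction. ◀

With three paid trips, a form of Braess's paradox appears. Consider a large fleet with $k$ even and $T=3$. Place locations $s,u,v,t$ at positions $0,1,2,3$ on a line, with the following dynamic demands.

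| Trip | Departure | Riders | Value |
|---|---|---|---|
| $(s,u)$ | 0 | $k/2$ | 2 |
| $(s,v)$ | 0 | $k$ | 2 |
| $(u,v)$ | 1 | $k$ | 1 |
| $(u,t)$ | 1 | $k$ | 2 |
| $(v,t)$ | 2 | $k/2$ | 2 |

The local prices are the riders' values. At these prices it is an equilibrium for everyone to drive $s,u,v,t$ and earn 3. If $(u,v)$ is closed, it is an equilibrium for the fleet to split evenly between $s,u,t$ and $s,v,t$, and everyone earns 4. We show next that no instance has a larger gap.

## 4 Local Pricing in General Networks

Our algorithm has two stages.

**Find a stable supply.** Compute a supply $x$ that is $\eta$-stable for the local wages $\pi$.

**Post its local prices.** On each trip $e$, post a price $q_e$ that is local for $x_e$, and let the drivers reach an equilibrium.

The algorithm does not need the concave envelopes of [4], which cost a factor 2 there. The revenue $x\pi_e(x)$ need not be concave, but the potential $\int_0^x\pi_e$ always is.

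### 4.1 Computing a Stable Supply

▶ **Lemma 4.** *Let $f$ be either $\pi$ or the wage curves of given rational prices. For $0<\eta\le1$, a supply that is $\eta$-stable for $f$ can be computed in time polynomial in the input size, $k$, $T$, and $1/\eta$.*

**Proof.** Supplies have coordinates in $[0,kM]$. If $d_e(p)=0$, then $w_e(p,\cdot)$ is zero. Otherwise it is at least $p/(kM)$ on this interval and is $p$-Lipschitz. The Lipschitz bound follows by differentiation in the large fleet model. In the symmetric model, the binomial variables for $x$ and $x'$ can be coupled to differ with probability at most $|x-x'|$. Both bounds also hold for $\pi_e$, with $p$ the highest value on the trip. In all cases,
$$|f_e(x')-f_e(x)|\le kM\,|x'-x|\,f_e(x).\tag{2}$$

Let $\Delta=1/\lceil3kM/\eta\rceil$. Let $F_e$ be the concave piecewise linear function with $F_e(0)=0$ and slope $f_e(j\Delta)$ on each interval $[j\Delta,(j+1)\Delta]\subseteq[0,kM]$. Extend its first and last pieces to the whole line. We maximize $\sum_eF_e(x_e)$ over $\mathcal X$ by linear programming.

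At the optimum $x$ there is a supergradient $g$ with $z\cdot g\le x\cdot g$ for all $z\in\mathcal X$. Each $g_e$ lies between two values of $f_e$ taken within distance $\Delta$ of $x_e$. By (2), $|g_e-f_e(x_e)|\le(\eta/3)f_e(x_e)$. Hence
$$z\cdot f(x)\le\frac{1+\eta/3}{1-\eta/3}\;x\cdot f(x)\le(1+\eta)\,x\cdot f(x).$$ ◀

Together with Lemma 2, this also lets us estimate $\operatorname{Rev}(q)$ for given prices to any constant relative error.

### 4.2 Comparing Two Equilibria

▶ **Lemma 5.** *If a supply $x$ is $\eta$-stable for $\pi$, then $\operatorname{Opt}\le\frac43(1+\eta)\,x\cdot\pi(x)$.*

**Proof.** Let $y$ be an equilibrium for arbitrary prices $q'$. Write $\sigma_e=w_e(q'_e,y_e)$ and $\lambda_e=\pi_e(x_e)$. We claim that on every trip,
$$y_e\sigma_e\le y_e\lambda_e+\tfrac14x_e\sigma_e.\tag{3}$$
This is clear if $\sigma_e\le\lambda_e$. Otherwise $\pi_e(y_e)\ge\sigma_e>\pi_e(x_e)$, so $y_e<x_e$. It follows that $y_e\sigma_e\le y_e\pi_e(y_e)\le x_e\lambda_e$, and therefore
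$$y_e(\sigma_e-\lambda_e)\le x_e\,\frac{\lambda_e(\sigma_e-\lambda_e)}{\sigma_e}\le\tfrac14x_e\sigma_e.$$
This proves (3).

Stability of $x$ gives $y\cdot\lambda\le(1+\eta)\,x\cdot\lambda$. Since $y$ is an equilibrium, we also have $x\cdot\sigma\le y\cdot\sigma$. Summing (3),
$$y\cdot\sigma\le(1+\eta)\,x\cdot\lambda+\tfrac14\,y\cdot\sigma.$$
As $y\cdot\sigma=\operatorname{Rev}(q')$, the lemma follows. ◀

Against an obedient fleet the second equilibrium condition is unavailable, and we use the usual argument for utility games [20].

▶ **Lemma 6.** *If a supply $x$ is $\eta$-stable for $\pi$, then the centralized optimum is at most $(2+\eta)\,x\cdot\pi(x)$.*

**Proof.** Let the centralized optimum have supply $y$. Fix a trip $e$, let $p$ be its price in that solution, and let $d=d_e(p)$. We claim that
$$p\min\{y_e,d\}\le x_ew_e(p,x_e)+y_ew_e(p,x_e).$$
In the large fleet model, the first term on the right is $pd$ if $x_e\ge d$, and the second is $py_e$ otherwise. In the symmetric model, $S$ stochastically dominates $B$, so the first term is at least $pd\Pr[B\ge d]$. The second is at least $py_e\Pr[B<d]$. The claim holds in both cases.

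Summing over trips, the centralized optimum is at most $x\cdot\pi(x)+y\cdot\pi(x)\le(2+\eta)\,x\cdot\pi(x)$. ◀

▶ **Theorem 7.** *In both the large fleet model and the symmetric model, for every $\epsilon\in(0,1]$, local pricing computes prices $q$ with*
$$\operatorname{Opt}\le(4/3+\epsilon)\operatorname{Rev}(q)$$
*in time polynomial in the input size, $k$, $T$, and $1/\epsilon$. The centralized optimum is at most $(2+\epsilon)\operatorname{Rev}(q)$. If every route makes at most two paid crossings, then $\operatorname{Opt}\le(1+\epsilon)\operatorname{Rev}(q)$.*

**Proof.** Run the algorithm with $\eta=(\epsilon/20)^2$. Since $w_e(q_e,x_e)=\pi_e(x_e)$, the supply $x$ is also $\eta$-stable for the posted prices. Lemma 2 gives
$$\operatorname{Rev}(q)\ge(1-3\sqrt\eta)\,x\cdot\pi(x).$$
Lemmas 5 and 6 now give the first two claims. For the third, apply Lemma 2 to the curves $\pi$ to compare $x$ with a locally priced equilibrium. By Theorem 3, $x\cdot\pi(x)\ge(1-3\sqrt\eta)\operatorname{Opt}$. ◀

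## 5 Hardness of Beating Local Pricing

In this section we work in the large fleet model. From here on, $w_e$, $\pi_e$, $\operatorname{Rev}$, and $\operatorname{Opt}$ refer to that model.

In the example of Section 3 it is obvious which trip to close. We will hide this choice by making every middle trip useful to one route and harmful to others. Keeping a middle trip open will force the platform to sacrifice a set of valuable first trips. The platform then gains only if it can make these sets overlap heavily.

### 5.1 Choosing Sets with a Small Union

A Label Cover instance consists of a bipartite graph with sides $I$ and $J$, alphabets $\Sigma$ and $\Gamma$, and a map $f_{ij}:\Sigma\to\Gamma$ for each edge. Labelings $a:I\to\Sigma$ and $b:J\to\Gamma$ satisfy edge $ij$ if $f_{ij}(a(i))=b(j)$.

We use the following standard consequence of the PCP theorem and parallel repetition [1, 16]; see [11] for regularity. For every $\delta>0$ there are constant-size alphabets for which it is NP-hard to distinguish fully satisfiable instances from instances in which at most a $\delta$ fraction of the edges can be satisfied. This holds even when the graph is regular on each side.

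▶ **Lemma 8.** *Fix an integer $K\ge2$. Given subsets $S_{i,a}$ of a finite set $\Omega$, for $i\in I$ and $a\in\Sigma$, it is NP-hard to distinguish the following cases.*

- ***Yes:*** *Some $a:I\to\Sigma$ has $\big|\bigcup_{i\in I}S_{i,a(i)}\big|=|\Omega|/K$.*
- ***No:*** *Every $C\subseteq I$ and $a:C\to\Sigma$ satisfy*
$$\frac{\big|\bigcup_{i\in C}S_{i,a(i)}\big|}{|\Omega|}\ge\frac{|C|}{|I|}-\frac1K.$$

**Proof.** Start from Label Cover with $\delta=1/K^2$. Let $\Omega=J\times\{1,\dots,K\}^\Gamma$ and
$$S_{i,a}=\{(j,g):\ ij\text{ is an edge and }g(f_{ij}(a))=1\}.$$
If $(a,b)$ satisfies all edges, the union of the chosen sets is $\{(j,g):g(b(j))=1\}$, which has size $|\Omega|/K$.

Now suppose that at most a $\delta$ fraction of the edges can be satisfied, and fix $C$ and $a$. Let $\phi_j$ be the fraction of the neighbors of $j$ that lie in $C$. Let $n_j$ be the number of distinct labels $f_{ij}(a(i))$ among these neighbors, and read $\phi_j/n_j$ as 0 when $n_j=0$. Giving each $j$ its most frequent label satisfies at least a $\phi_j/n_j$ fraction of its edges. By regularity, for a uniformly random $j$,
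$$\mathbb E[\phi_j]=|C|/|I|,\qquad\mathbb E[\phi_j/n_j]\le1/K^2.$$

The union contains a $1-(1-1/K)^{n_j}$ fraction of the elements with first coordinate $j$. For $n_j\ge1$ this is at least $\max\{0,1-K/n_j\}$. In every case it is therefore at least $\phi_j-K\phi_j/n_j$. Averaging over $j$ completes the proof. ◀

### 5.2 Construction of the Pricing Instance

Fix a positive integer $D$, which will matter only in Section 6. Set
$$T=17,\qquad N=17DK\,|\Omega|\,|I|,\qquad k=(2-1/K)N.$$
We place the locations at four *heights*:

- $s$ is at height 0;
- $u_\omega$, for $\omega\in\Omega$, and $h_{i,a}$, for $i\in I$ and $a\in\Sigma$, are at height 6;
- $m$ and $v_i$, for $i\in I$, are at height 10;
- $t$ is at height 16.

They are joined by the following *links*.

| Link | Tier | Length | Riders | Value |
|---|---|---|---|---|
| $(s,u_\omega)$ | 1 | 6 | $N/\lvert\Omega\rvert$ | 2 |
| $(s,h_{i,a})$ | 1 | 6 | $kT$ | 1 |
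| $(u_\omega,h_{i,a})$ for $\omega\in S_{i,a}$ | – | 1 | 0 | – |
| $(u_\omega,m)$ | 2 | 4 | $kT$ | 1 |
| $(h_{i,a},v_i)$ | 2 | 4 | $kT$ | 1 |
| $(m,t)$ | 3 | 6 | $kT$ | 1 |
| $(v_i,t)$ | 3 | 6 | $N/\lvert I\rvert$ | 2 |

Travel times are shortest path distances in the undirected graph of links. Each link is a shortest path, and every trip takes at least the height difference of its endpoints. All unlisted trips, including reversed links, have no riders. This defines an instance with static demands. For the dynamic version, the riders of tiers 1, 2, and 3 are present only at departure times 0, 7, and 11, respectively.

The following *standard routes* are feasible in both versions:
$$L_\omega=(s,u_\omega,m,t),\qquad R_{i,a}=(s,h_{i,a},v_i,t),$$
$$Z_{\omega,i,a}=(s,u_\omega,h_{i,a},v_i,t)\quad\text{for }\omega\in S_{i,a}.$$
The *face value* of a route is the sum of the values of its paid crossings. It bounds the route's wage under any prices. The standard routes have face values 4, 4, and 5.

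▶ **Lemma 9.** *Every route makes at most three paid crossings. If its face value exceeds 3, then its paid crossings are contained in those of a standard route.*

**Proof.** Two crossings in tier 1 require a descent between them, for total length at least 18. The same holds for tier 3. Three crossings in tier 2 require length at least 20. A route with two crossings in tier 2 traverses the height interval $[6,10]$ three times, so a further crossing in tier 1 or 3 would bring its length to at least 18. Thus either the route has just two paid crossings, both in tier 2, or it has at most one in each tier.

Face value above 3 therefore requires a crossing in tier 1 and one in tier 3. They must occur in that order, since descending from $t$ to $s$ takes 16. These two crossings and the climb between them use at least 16 units of time, so there is no paid crossing before or after them.

Expand the trips between the two crossings into shortest paths of links, keeping any paid trip as it is. We get a walk of length at most 5 from height 6 to height 10. Such a walk is a single link of length 4, possibly preceded by a link of length 1. Hence the paid crossings lie on a standard route or on a route $(s,h_{i,a},u_\omega,m,t)$. The latter has face value 3. ◀

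▶ **Lemma 10.** *In the Yes case, $\operatorname{Opt}\ge4k$.*

**Proof.** Let $U=\bigcup_iS_{i,a(i)}$ have size $|\Omega|/K$. Close $(s,u_\omega)$ for $\omega\in U$, and close $(h_{i,a},v_i)$ for $a\ne a(i)$. Price every other paid trip at its value.

Send $N/|\Omega|$ drivers along each $L_\omega$ with $\omega\notin U$, and $N/|I|$ along each $R_{i,a(i)}$. This uses $(1-1/K)N+N=k$ drivers. No paid trip is oversupplied, so everyone earns 4.

By Lemma 9, a route can earn more than 4 only if some $Z_{\omega,i,a}$ does. If $a\ne a(i)$, its tier 2 trip is closed. If $a=a(i)$, then $\omega\in U$ and its tier 1 trip is closed. In either case it earns at most 4, so we have an equilibrium. ◀

▶ **Lemma 11.** *In the No case, $\operatorname{Opt}\le(3+6/K)k$.*

**Proof.** Fix any prices and an equilibrium. Let $\sigma_e$ be the wage per crossing of $e$, and let $W$ be the wage of each driver. We may assume $W>3$. Set $\tau=(W-1)/2>1$ and define
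$$H=\{\omega:\ \sigma_{(s,u_\omega)}>\tau\},$$
$$C=\{i:\ \sigma_{(v_i,t)}\ge\tau\ \text{ and }\ S_{i,a}\cap H=\emptyset\text{ for some }a\}.$$
For each $i\in C$, choose a set $S_{i,a}$ that avoids $H$. Their union also avoids $H$, so the No case gives
$$\frac{|H|}{|\Omega|}+\frac{|C|}{|I|}\le1+\frac1K.\tag{4}$$

We claim that every route in use crosses $(s,u_\omega)$ for some $\omega\in H$, or $(v_i,t)$ for some $i\in C$. By Lemma 9, its paid crossings are contained in a standard route $P$. No route earns more than $W$, so $P$ earns exactly $W$, and every trip of $P$ with positive wage belongs to the original route. It therefore suffices to prove the claim for $P$.

If the first trip of $P$ pays more than $\tau$, then it has value 2, and so it is $(s,u_\omega)$ with $\omega\in H$. Otherwise, the last two trips of $P$ together pay at least $W-\tau=\tau+1$. The tier 2 trip pays at most 1, so the last trip pays at least $\tau>1$. These two trips must then be $(h_{i,a},v_i)$ and $(v_i,t)$ for some $i$ and $a$. For each $\omega\in S_{i,a}$, the route $Z_{\omega,i,a}$ contains both of them and earns at most $W$, which forces $\sigma_{(s,u_\omega)}\le\tau$. Thus $S_{i,a}$ avoids $H$ and $i\in C$. The claim follows.

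A trip $(s,u_\omega)$ has revenue at most $2N/|\Omega|$. If $\omega\in H$, its supply is therefore at most $2N/(\tau|\Omega|)$. Similarly, $(v_i,t)$ has supply at most $2N/(\tau|I|)$ for $i\in C$. Every driver crosses one of these trips, so by (4),
$$\Big(2-\frac1K\Big)N=k\le\frac{2N}{\tau}\Big(1+\frac1K\Big).$$
Hence $\tau\le1+3/(2K-1)$, and $W=2\tau+1\le3+6/K$. ◀

▶ **Theorem 12.** *For every $\epsilon>0$, it is NP-hard in the large fleet model to find prices $q$ with $\operatorname{Opt}\le(4/3-\epsilon)\operatorname{Rev}(q)$. This holds for static and for dynamic demands. It holds even if $T=17$, every route makes at most three paid crossings, and the riders of each trip share one value from $\{1,2\}$.*

**Proof.** We may assume $\epsilon\le1/3$. Take $K\ge6/\epsilon$. The instance and $k$ have polynomial size. In the Yes case, such prices have $\operatorname{Rev}(q)\ge4k/(4/3-\epsilon)\ge(3+2\epsilon)k$. In the No case, all prices have $\operatorname{Rev}(q)\le(3+\epsilon)k$. By Lemmas 2 and 4, we can estimate $\operatorname{Rev}(q)$ accurately enough to tell the cases apart. ◀

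## 6 Finite Fleets

We now return to the finite game, with static or dynamic demands. A *coarse correlated equilibrium* (CCE) is a distribution over route profiles in which no driver gains in expectation by committing to a fixed route. Pure and mixed Nash equilibria are special cases, including those of the symmetric model.

Call an instance *$D$-thick* if $d_e(p)\ge DM$ whenever $d_e(p)>0$. The instances of Section 5.2 are $D$-thick. In this section we take $D>9$ and write $\beta=1-3/\sqrt D$.

▶ **Lemma 13.** *In a $D$-thick instance, every CCE for prices $q$ has expected revenue between $\beta\operatorname{Rev}(q)$ and $\operatorname{Rev}(q)/\beta$.*

**Proof.** If $d=d_e(q_e)>0$, then $w_e(q_e,y)=q_ed/\max\{y,d\}$. By thickness, $\max\{y+M,d\}\le(1+1/D)\max\{y,d\}$. Hence on every trip,
$$w_e(q_e,y+M)\ge\frac{w_e(q_e,y)}{1+1/D}.$$
Let $Y$ be the random supply of the CCE. A driver who deviates to route $P$ raises each supply by at most $M$. Her expected wage in the CCE is therefore at least
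$$\frac{1}{1+1/D}\,\mathbb E\Big[\sum_eP_ew_e(q_e,Y_e)\Big].$$
Summing over drivers and taking convex combinations of routes shows that $Y$ is $(1/D)$-stable for the curves $w_e(q_e,\cdot)$. Now apply Lemma 2, in both directions, to $Y$ and a large fleet equilibrium. ◀

Combining Lemma 13 with Theorem 7 gives a guarantee that does not depend on which equilibrium the drivers reach.

▶ **Theorem 14.** *In a $D$-thick instance, post the prices that Theorem 7 computes for the large fleet model. Every CCE for these prices has expected revenue at least $\beta^2/(4/3+\epsilon)$ times that of any CCE for any prices, and at least $\beta/(2+\epsilon)$ times the centralized optimum.*

The lower bound transfers as well.

▶ **Theorem 15.** *Fix any rule that selects a CCE of the finite game for each instance and price vector. For every $\epsilon>0$, it is NP-hard to find prices that maximize the expected revenue of the selected CCE within a factor $4/3-\epsilon$. This holds for static and for dynamic demands, even on $D$-thick instances for any constant $D$. In particular, it holds in the symmetric model.*

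**Proof.** We may assume $\epsilon\le1/3$. Use the construction of Section 5.2 with $K\ge12/\epsilon$. Increase $D$ if necessary so that $\beta^2(3+2\epsilon)\ge3+\epsilon$.

In the Yes case, Lemmas 10 and 13 give prices for which every CCE has revenue at least $4\beta k$. For approximately optimal prices $q$, the selected CCE then has revenue at least $\beta(3+2\epsilon)k$. By Lemma 13, $\operatorname{Rev}(q)\ge(3+\epsilon)k$. In the No case, all prices have $\operatorname{Rev}(q)\le(3+\epsilon/2)k$. Estimating $\operatorname{Rev}(q)$ again distinguishes the cases. ◀

Theorems 7 and 15 together show that the threshold in the symmetric model is $4/3$, with no thickness assumption.

## 7 Pure Equilibria with Dynamic Demands

A platform may prefer to recommend a definite route to each driver. We show that a discrete form of local pricing produces recommendations that no driver wants to abandon, however small the demands are.

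▶ **Theorem 16.** *In the finite game with dynamic demands, one can compute in polynomial time prices and a pure Nash equilibrium whose revenue is at least $10/17$ times the expected revenue of any CCE for any prices.*

**Proof.** We maximize Rosenthal's potential [17] for the local wages by a flow computation, as in [10]. In the time-expanded network, replace trip $e$ by $k$ unit capacity arcs with profits $\pi_e(1)\ge\dots\ge\pi_e(k)$. Find an integral flow of value $k$ and maximum profit, and decompose it into $k$ routes. Let $x$ be the resulting supply, and post prices that are local for $x$.

A driver who changes route gives up $\pi_e(x_e)$ on each trip she leaves. She gains at most $\pi_e(x_e+1)$ on each trip she joins. Her net gain is thus at most the change in the flow's profit, which is not positive. The routes therefore form a pure equilibrium.

The flow is also optimal among fractional flows. Taking the derivative of its profit in the direction of any $y\in\mathcal X$ gives
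$$\sum_e\Big((x_e-y_e)^+\pi_e(x_e)-(y_e-x_e)^+\pi_e(x_e+1)\Big)\ge0.\tag{5}$$

Let $Y$ be the supply of a CCE for prices $q'$, and let $b_e=Y_ew_e(q'_e,Y_e)$ be the revenue of $e$. A deviating driver earns at least $w_e(q'_e,Y_e+1)\ge b_e/(Y_e+1)$ on each trip of her new route. Letting driver $i$ deviate to our $i$-th route and summing over $i$,
$$\mathbb E\sum_e\Big(b_e-\frac{x_eb_e}{Y_e+1}\Big)\ge0.\tag{6}$$

Fix a trip and an outcome $y=Y_e$, and drop the subscript $e$. Let $a=x\pi(x)$ be our revenue on this trip, and let $c=\frac15\big(6-\frac{x}{y+1}\big)$. We claim that
$$cb+\tfrac65\Big((x-y)^+\pi(x)-(y-x)^+\pi(x+1)\Big)\le\tfrac{17}{10}\,a.\tag{7}$$

If $y>x$, then $b\le y\pi(x+1)$ and $c\le\frac65$. The left side is then at most $\frac65x\pi(x+1)\le\frac65a$. If $y\le x$ and either $y=0$ or $c\le0$, then $cb\le0$, and the left side is again at most $\frac65a$.

In the remaining case, $1\le y\le x$ and $c>0$. Here $b\le a$, so the left side is at most
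$$\frac a5\Big(12-\frac{x}{y+1}-\frac{6y}{x}\Big).$$
It suffices to show that $\frac{x}{y+1}+\frac{6y}{x}\ge\frac72$. For $y=1$ this is equivalent to $(x-3)(x-4)\ge0$, which holds for integers. For $y\ge2$ the sum is at least $2\sqrt{6y/(y+1)}\ge4$. This proves (7).

Sum (7) over trips and take expectations. The left side becomes $\mathbb E\sum_eb_e$, plus $\frac15$ times the expression in (6), plus $\frac65$ times the expectation of the expression in (5). Hence $\mathbb E\sum_eb_e\le\frac{17}{10}\,x\cdot\pi(x)$. ◀

## 8 Drivers with Different Shifts

So far all drivers have had the same routes available. Suppose instead that a large fleet consists of finitely many types. Type $j$ has mass $k_j$, with $\sum_jk_j=k$, and has its own start location, end location, and working hours. These determine a nonempty set of routes $\mathcal P_j$, and the supply polytope becomes
$$\mathcal X=\sum_jk_j\operatorname{conv}(\mathcal P_j).$$

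This polytope is described by one flow per type. Equilibria are still exactly the 0-stable supplies, because a linear function is maximized over $\mathcal X$ by maximizing it separately for each type. Lemmas 2, 4, and 5 use no other property of the routes. Local pricing therefore remains a $(4/3+\epsilon)$-approximation for such fleets, and by Theorem 12 this ratio is best possible already for a single type, unless P = NP.
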